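# Steepness Bounds for Graphical Record Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Record linkage groups noisy records by the entity that produced them. In the graphical model for string data, a steepness parameter $c$ governs how far a distorted string strays from its latent value, and raising $c$ moves every record stochastically closer to its entity. We ask whether this makes linkage easier. It need not: even under the Levenshtein distance, the limiting optimal misclassification probability can switch between 0 and 1 in any prescribed finite pattern as $c$ grows. We then determine how much can go wrong. For every metric, the curve of mean distortion confines the information in a field to an explicit band, and asymptotically every behavior inside the band occurs. Up to an absolute additive constant, raising $c$ multiplies the information lost to distortion by at most 2 when the latent entities are known, and by at most $2k/(k-\beta^{k-1})$ when $k$ databases with distortion probability $\beta$ are linked. These factors are best possible.

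## 1 Introduction

Record linkage is the task of deciding which entries of noisy databases describe the same individual. Graphical approaches attach each record to a latent entity and model the distortion that separates the two. For names and addresses, Steorts [13] proposed that a distorted value be drawn with probability proportional to its frequency times $e^{-cd}$, where $d$ is its distance from the latent value. The choice $c=0$ gives the categorical model, and distortion vanishes as $c\to\infty$.

Steorts, Barnes and Neiswanger [14] gave performance bounds for this model. In simulations on twenty names they saw the linkage error fall with $c$, which they attributed to distant distortions becoming rarer. Distant distortions do become rarer, for every set of strings and every metric. This suggests a question that appears not to have been asked. *Is a steeper model always easier to link, and if not, how much harder can it be?*

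We show that the information in a field lies between two increasing functions of $c$ (Theorem 1), and that it is otherwise unconstrained (Theorem 2). From this we obtain the exact worst-case cost of raising $c$ (Theorem 3). We also obtain sets of binary strings for which linkage alternates between possible and impossible any number of times (Theorem 4). In all of these results the model is correctly specified and the linkage rule is optimal.

### 1.1 Prior work

The distortion process of [13] refines the hit-miss model of [5]. The bounds of [14] use the Kullback-Leibler (KL) divergence and Fano's inequality, with the latent entities held fixed. Limits for Gaussian mixtures with many small clusters appear in [8]. When the entities are hidden, sharp thresholds for two databases are given in [6, 12]. The benefit of further databases was studied in [17], and Wang and Hu [16] recently found the threshold for any fixed number of them. We use these thresholds to measure difficulty. They treat one noise law at a time and do not compare different values of $c$.

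In differential privacy, the same kernel is the exponential mechanism [9]. The work closest in spirit to ours asks when the privacy parameter orders mechanisms [4], and shows that the utility of a privacy pipeline need not be monotone in that parameter [1]. We know of no earlier sharp bound on the failure of monotonicity for this kernel, and of no description of the possible information curves.

We borrow several ideas. Our function $R$ is the rate function of a random codebook in lossy compression [7]. Resampling from the posterior, at the cost of doubling the distortion, is used in [3]. The term "hub" comes from nearest-neighbor search [10].

Section 2 reviews the model and its thresholds. Section 3 gives the bounds and their converse for fully distorted fields, and Section 4 treats general distortion probabilities and several databases. Section 5 gives an example and practical guidance, and Section 6 lists open problems.

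## 2 Bayesian Record Linkage with Strings

### 2.1 The String Model

A *vocabulary* is a finite metric space $(S,d)$ together with a strictly positive probability vector $\alpha$. For $c\ge0$, let
$$F_c(w\mid y)=\frac{\alpha(w)e^{-c\,d(y,w)}}{Z_c(y)},\qquad Z_c(y)=\sum_{w\in S}\alpha(w)e^{-c\,d(y,w)}.$$

There are $N$ latent entities, each with $p$ fields drawn independently from $\alpha$. The linkage structure $\Lambda$ assigns each record to an entity. Independently for each record and field, the latent value $y$ is copied with probability $1-\beta$ and is otherwise replaced by a draw from $F_c(\cdot\mid y)$. We take the vocabulary, $c$ and $\beta\in(0,1]$ to be fixed and known. In particular, $\alpha$ is not re-estimated from the records.

For a single field, $Y\sim\alpha$ is the latent value and $X_1,X_2,\dots$ are its values in different records of one entity. We write $W_1,W_2,\dots$ for conditionally independent draws from $F_c(\cdot\mid Y)$. Entropy and mutual information are in nats, and $H=H(Y)$.

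### 2.2 Linkage Capacity

We consider two settings.

* **Known entities** ($k=\infty$). As in [14], the latent entities are given, and each record has an independent uniform label that must be estimated.
* **$k$ databases** ($2\le k<\infty$). The entities are hidden. Each database lists every entity once, in an independent uniformly random order, and records must be matched between databases.

Define the *capacities*
$$C_\infty(c)=I(Y;X_1),\qquad C_k(c)=\frac{kH(X_1)-H(X_1,\dots,X_k)}{k-1}.$$

**Known thresholds.** *Fix the vocabulary, $\beta$, $c$ and $k$. Let $p\to\infty$ with $p^{-1}\ln N\to\tau>0$. The minimum expected fraction of wrong links tends to 0 if $\tau<C_k(c)$, and to 1 if $\tau>C_k(c)$.*

For $k=\infty$ this is the random coding theorem and its strong converse [11, 15]. For finite $k$ it is Theorems 1 and 2 of [16], in their version for product laws; see also [12] for $k=2$.

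The threshold in [16] is a minimum over partitions of the databases into $m\ge2$ blocks. The quantity minimized is the KL divergence from the product of the block marginals, divided by $m-1$. Here the partition into singletons attains the minimum. Indeed, $H_j=H(X_1,\dots,X_j)$ is concave in $j$, so block sizes $n_1,\dots,n_m$ give
$$\frac{\sum_iH_{n_i}-H_k}{m-1}\ \ge\ H_1-\frac{H_k-H_{k-m+1}}{m-1}\ \ge\ H_1-\frac{H_k-H_1}{k-1}=C_k .$$

Without distortion every capacity equals $H$. We therefore call $L_k(c)=H-C_k(c)$ the *loss*.

## 3 Performance Bounds under Varying Steepness

We begin with fully distorted fields. Let
$$I_c=I(Y;W_1),\qquad J_c=I(W_1;W_2),\qquad D(c)=E\,d(Y,W_1).$$
When $\beta=1$, we have $I_c=C_\infty(c)$ and $J_c=C_2(c)$. Our bounds use the area that lies under the distortion curve and above a given level:
$$R(r)=\int_0^\infty\big(D(t)-r\big)_+\,dt .$$

### 3.1 Bounds for an Arbitrary Metric

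**Theorem 1.** *For every vocabulary, $D$ is nonincreasing and $\int_0^\infty D=H$. Let $\omega_c$ be the law of $W_1$. For every $c>0$:*

*i)* $\;R(2D(c))\le I_c=R(D(c))-\mathrm{KL}(\omega_c\|\alpha)$.

*ii)* $\;R(4D(c))\le J_c\le I_c\le R(D(c))$.

Thus $I_c$ and $J_c$ each lie in a band whose edges are nondecreasing in $c$.

*Proof.* Let $\Phi(t)=-E\ln Z_t(Y)$. Then $\Phi(0)=0$, $\Phi(\infty)=H$ and $\Phi'=D$. Also $D'$ is minus the expected conditional variance of $d(Y,W_1)$ given $Y$. This proves the first sentence, and shows that
$$R(r)=\sup_{t\ge0}\,[\Phi(t)-tr],\qquad R(D(c))=\Phi(c)-cD(c).\tag{1}$$
The equality in (i) follows from
$$I_c+\mathrm{KL}(\omega_c\|\alpha)=E\,\mathrm{KL}\big(F_c(\cdot\mid Y)\,\|\,\alpha\big)=\Phi(c)-cD(c).$$
Data processing gives $J_c\le I_c$.

For the lower bounds, let $U$ and $V$ be any two random variables that each have law $\alpha$. For all $t\ge0$,
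$$0\le E\,\mathrm{KL}\big(P_{V\mid U}\,\|\,F_t(\cdot\mid U)\big)=I(U;V)+t\,E\,d(U,V)-\Phi(t).$$
Hence $I(U;V)\ge R(E\,d(U,V))$.

Now draw $\hat Y_i$ from the posterior of $Y$ given $W_i$ alone, for $i=1,2$. In the Markov chain
$$\hat Y_1-W_1-Y-W_2-\hat Y_2,$$
adjacent variables have mean distance $D(c)$, and each of $\hat Y_1,Y,\hat Y_2$ has law $\alpha$. Since $R$ is nonincreasing, data processing and the triangle inequality give
$$I_c\ge I(Y;\hat Y_1)\ge R(2D(c)),\qquad J_c\ge I(\hat Y_1;\hat Y_2)\ge R(4D(c)).\qquad\square$$

### 3.2 Exactness of the Bounds

One might expect that the information cannot be near the top of its band at one steepness and near the bottom at the next. It can, whatever the shape of the distortion curve.

Call $\Delta:[0,\infty)\to[0,\infty)$ a *profile* if it is continuous, strictly decreasing on some interval $[0,c_*]$, and zero from $c_*$ on. Every distortion curve with $\#S\ge2$ is a limit of the profiles $(D-\epsilon)_+$. Write $R_\Delta(r)=\int_0^\infty(\Delta(t)-r)_+\,dt$.

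**Theorem 2.** *Fix a profile $\Delta$, values $0<c_1<\dots<c_m<c_*$, and arbitrary $\lambda_1,\dots,\lambda_m\in[0,1]$. Put $\rho_i=\Delta(c_i)$.*

*i) There is a sequence of vocabularies, with scales $s\to\infty$, such that $H/s\to\int_0^\infty\Delta$, $\;D(c)/s\to\Delta(c)$ for all $c>0$, and, for every $i$,*
$$I_{c_i}/s\to(1-\lambda_i)R_\Delta(\rho_i)+\lambda_iR_\Delta(2\rho_i),$$
$$J_{c_i}/s\to(1-\lambda_i)R_\Delta(\rho_i)+\lambda_iR_\Delta(4\rho_i).$$

*ii) There is also a sequence of vocabularies of binary strings, under the unit-cost Levenshtein distance, with the same limits for $H$, $D$ and every $I_{c_i}$, and with the same limit for $J_{c_i}$ whenever $\lambda_i=0$.*

As $\lambda_i$ runs over $[0,1]$, each limit sweeps its entire band, regardless of the choices made at the other values of $c$. To leading order, then, Theorem 1 lists all constraints that the distortion curve places on finitely many values of $I_c$, and likewise for $J_c$. Theorem 2 is proved in the Appendix.

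## 4 General Distortion and Multiple Databases

### 4.1 Reduction to Fully Distorted Fields

Let $e_j=H(Y\mid W_1,\dots,W_j)$, so that $e_1=H-I_c$. Let $\eta\le\ln2$ be the entropy of a Bernoulli($\beta$) variable. Define
$$b_k=\frac{k\beta-\beta^k}{k-1}\ge\beta,\qquad \bar L_k=\frac{k\beta e_1-\beta^ke_k}{k-1},$$
with $b_\infty=\beta$ and $\bar L_\infty=\beta e_1$.

**Lemma 1.** *We have $H-J_c=2e_1-e_2$. For $2\le k\le\infty$,*
$$|L_k-\bar L_k|\le2\eta,\qquad 0\le\bar L_k-b_ke_1\le I_c-J_c .$$

*Proof.* Let $\tilde e_j=H(Y\mid X_1,\dots,X_j)$. Conditional independence gives
$$(k-1)C_k=kI(Y;X_1)-I(Y;X_1,\dots,X_k).$$
So $L_k=(k\tilde e_1-\tilde e_k)/(k-1)$, while $L_\infty=\tilde e_1$. The case $k=2$, $\beta=1$ is the stated identity.

Revealing the $j$ distortion indicators changes $\tilde e_j$ to $\beta^je_j$, because one undistorted record determines $Y$. Thus $0\le\tilde e_j-\beta^je_j\le j\eta$, which gives the first bound.

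Finally, $\bar L_k-b_ke_1=\beta^k(e_1-e_k)/(k-1)$. The differences
$$e_j-e_{j+1}=H(W_{j+1}\mid W_1,\dots,W_j)-H(W_1\mid Y)$$
are nonnegative and nonincreasing in $j$, and $e_1-e_2=I_c-J_c$. $\square$

### 4.2 The Worst-Case Cost of Steepness

**Theorem 3.** *For every vocabulary and all $0<c<c'$,*
$$L_k(c')\le\kappa\,L_k(c)+10\eta,$$
*where one may take:*

*i) $\kappa=1+\dfrac{c}{c'}$ for known entities;*

*ii) $\kappa=1+\dfrac{2+\beta}{2-\beta}\cdot\dfrac{c}{c'}$ for two databases;*

*iii) $\kappa=\dfrac{2k}{k-\beta^{k-1}}$ for $k$ databases.*

*Whatever additive constant is allowed, the factors in (i) and (ii) are the smallest possible for each $\beta,c,c'$, and the factor in (iii) is the smallest that holds for all $c<c'$. In (i) this is already true for the Levenshtein distance.*

The additive term vanishes when $\beta=1$.

*Proof.* Put $\gamma=c/c'$, $r=D(c')\le D(c)$ and $A=H-I_c$. By Theorem 1,
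$$A\ge H-R(r)=\int_0^\infty\min\{D(t),r\}\,dt\ge c'r .$$
By (1), for any $a\ge1$,
$$R(ar)\ge\Phi(c)-acr\ge I_c-(a-1)cr\ge I_c-(a-1)\gamma A .$$
Applying Theorem 1 at $c'$, with $a=2$ and $a=4$, we obtain
$$H-I_{c'}\le(1+\gamma)A,\qquad H-J_{c'}\le(1+3\gamma)A.\tag{2}$$

Lemma 1 gives $\bar L_k(c)\ge b_kA$. At $c'$, inequality (2) gives
$$\bar L_\infty(c')\le\beta(1+\gamma)A,\qquad \bar L_k(c')\le\frac{2k\beta}{k-1}A,$$
and
$$\bar L_2(c')=2\beta(1-\beta)(H-I_{c'})+\beta^2(H-J_{c'})\le\beta\big[2-\beta+(2+\beta)\gamma\big]A .$$
In each case $\bar L_k(c')\le\kappa\bar L_k(c)$. Since $\kappa\le4$, passing from $\bar L_k$ to $L_k$ costs at most $10\eta$.

For sharpness, let $\Delta$ be the piecewise linear profile through the points
$$(0,\,4+\epsilon),\quad(c-\epsilon,\,4),\quad(c,\,1+\epsilon),\quad(c',\,1),\quad(c'+\epsilon,\,0).$$
Apply Theorem 2 with $\lambda=0$ at $c$ and $\lambda=1$ at $c'$. Letting $s\to\infty$ and then $\epsilon\to0$,
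$$s^{-1}\big(H-I_c,\;H-J_c,\;H-I_{c'},\;H-J_{c'}\big)\to\big(c',\;c',\;c'+c,\;c'+3c\big).$$
Hence $L_k(c)/s\to b_kc'$ by Lemma 1, and both parts of (2) are asymptotically equalities. This settles (i) and (ii). Part (i) needs only the limits of $I$, so Theorem 2(ii) suffices for it.

For (iii), at $c'$ we have $e_k\le e_2$ and $e_2/s\to c'-c$. The lower limit of $L_k(c')/L_k(c)$ is therefore at least
$$\frac{k\beta(1+\gamma)-\beta^k(1-\gamma)}{k\beta-\beta^k},$$
which tends to $2k/(k-\beta^{k-1})$ as $\gamma\to1$. $\square$

### 4.3 Repeated Phase Transitions

**Theorem 4.** *Fix $\beta\in(0,1]$ and disjoint nonempty finite sets $\mathcal E,\mathcal F\subset(0,\infty)$. There is a vocabulary of binary strings under the Levenshtein distance such that*
$$\min_{c\in\mathcal E}C_k(c)>\max_{c\in\mathcal F}C_k(c)\qquad\text{for every }2\le k\le\infty .$$
*If $\beta=1$, one can also have $\min_{\mathcal E}C_2>\max_{\mathcal F}C_\infty$.*

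For $\tau$ between the two sides, the optimal error tends to 0 at every $c\in\mathcal E$ and to 1 at every $c\in\mathcal F$. The two sets may be interlaced in any way. When $\beta=1$, two databases can be linked on $\mathcal E$, while on $\mathcal F$ even knowing the entities is not enough.

*Proof.* Choose a profile with $\Delta(0)>2$ and with $1<\Delta<3/2$ on $\mathcal E\cup\mathcal F$. Apply Theorem 2(ii) with $\lambda=0$ on $\mathcal E$ and $\lambda=1$ on $\mathcal F$. Put $a=R_\Delta(3/2)-R_\Delta(2)>0$. For $c\in\mathcal E$ and $c'\in\mathcal F$,
$$I_c-I_{c'}\ge as-o(s),\qquad I_c-J_c=o(s).$$
For large $s$ and all $k$, Lemma 1 now gives
$$C_k(c)-C_k(c')\ge\beta(I_c-I_{c'})-(I_c-J_c)-4\eta>0 .$$
Also $J_c>I_{c'}$ for large $s$, which is the last claim. $\square$

**Remark 1.** The distortion probability behaves differently: $C_\infty$ is always nonincreasing in $\beta$. The variational lower bound on mutual information, used with the posterior for $\beta=1$, gives
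$$C_\infty\ge E\ln\frac{F_c(X_1\mid Y)}{\omega_c(X_1)}=\beta I_c+(1-\beta)\big[\Phi(c)+\mathrm{KL}(\alpha\|\omega_c)\big]\ge I_c .$$
So $C_\infty$, which is convex in $\beta$, is minimized at $\beta=1$.

## 5 Worked Example and Discussion

The mechanism is visible with one field and known entities. Let $K\ge2$ and $T=K^2$. The vocabulary consists of a stem and of $K$ families with $T^9$ names each. A name differs from the stem at one position that belongs to its family and at three positions of its own. Different positions use different letters, so the Levenshtein and Hamming distances agree.

A name is then at distance 4 from the stem, 6 from its siblings, and 8 from all other names. Let $\alpha$ be proportional to 1 on each name and to $T^7$ on the stem. Put $v=e^{-2c}$ and $c_0=\frac12\ln T$.

| Steepness | Itself | Siblings | Stem | Other families |
|---|---|---|---|---|
| $c$ | $1$ | $(T^9-1)v^3$ | $T^7v^2$ | $(K-1)T^9v^4$ |
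| $c_0$ | $1$ | $T^6-T^{-3}$ | $T^5$ | $(K-1)T^5$ |
| $3c_0$ | $1$ | $1-T^{-9}$ | $T$ | $(K-1)T^{-3}$ |

*Table 1: Unnormalized probabilities for the outcome of distorting a name.*

**At $c_0$.** Assign each record to an entity in its family. This fails only if its entity is the stem, the record leaves its family, or another entity shares that family. These events have probabilities at most $1/K$, $1/K$ and $(N-1)/K$. The error is thus at most $(N+1)/K$.

**At $3c_0$.** The record equals the stem with probability at least $\beta(1-4/T)$. For any rule, the probability of seeing the stem and guessing correctly is at most $1/N$. The error is thus at least $\beta(1-4/T)-1/N$.

The experiment on $c$ in [14] used $p=1$, $N=100$ and $\beta=0.6$. With those values and large $K$, tripling the steepness raises the optimal error from nearly 0 to more than $0.58$.

### 5.1 Discussion of Results

The harm comes from *hubs*: values, such as the stem, that are rare as latent values but close to many of them. A steeper kernel can send a record to a nearby hub instead of to a more distant value that would have identified it.

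Theorem 1(i) gives users a check that requires no sampling. For all $c<c'$,
$$I_c-I_{c'}\le\mathrm{KL}(\omega_{c'}\|\alpha).$$
If distortion roughly preserves the frequencies $\alpha$, then raising the steepness cannot lower $I_c$ by much.

Our vocabularies are large and built for the worst case. They determine what can be guaranteed from the form of the model. They do not show that the effect is large for any particular list of real names.

## 6 Future Directions

We have characterized the information curves of the string model and found the worst-case cost of raising its steepness. Three questions remain. First, we attain the edge $R(4D)$ with a general metric, and we do not know whether the Levenshtein distance attains it for every profile. Second, for $3\le k<\infty$ we have the best factor that is uniform in $c/c'$, but not its exact dependence on that ratio. Third, it would be useful to know how these effects change when $\alpha$ is estimated from the distorted records, as in [13].

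## Appendix: Derivation of Theorem 2

We first build a space of names whose balls grow at the rate dictated by $\Delta$. We then add hubs that capture the distortions at selected values $c_i$ and are negligible at the others. Until Step 7, assume that every $\lambda_i$ is 0 or 1.

**Step 1: The growth function.** Put $h=\int_0^\infty\Delta$, $r_*=\Delta(0)$ and
$$\varphi(r)=h-R_\Delta(r)=\int_0^\infty\min\{\Delta(t),r\}\,dt .$$
The derivative $\varphi'$ is the inverse of $\Delta$ on $[0,r_*]$ and is zero afterwards. So $\varphi$ is concave with $\varphi(0)=0$, and it is strictly concave and increasing on $[0,r_*]$. Its inverse $\psi:[0,h]\to[0,r_*]$ is convex and increasing. For $c>0$,
$$\Psi(c):=\max_{r\ge0}\,[\varphi(r)-cr]=\int_c^\infty\Delta,$$
and the unique maximizer is $r=\Delta(c)$. Note that $0<\rho_i<r_*$.

**Step 2: The names.** Let $q\to\infty$ through primes. The set of names is $G=\mathbb F_q^{\,q}\times\mathbb F_q^{\,q}$. Put $s=2q\ln q/h$, so that $\#G=e^{sh}$.

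For $u\in\mathbb F_q^{\,q}$, let $|u|$ be $h/q$ times the index of the last nonzero coordinate of $u$, with $|0|=0$. Then $|u+u'|\le\max\{|u|,|u'|\}$. Take $\theta=\frac12+q^{-1/2}$ for part (i), and $\theta=1$ for part (ii). For $g=(g_1,g_2)\in G$, define
$$M(g)=\max\{|g_1|,|g_2|\},\qquad \mu(g)=\min_{b\in\mathbb F_q}|g_1+bg_2|\le M(g),$$
$$\nu(g)=\theta M(g)+(1-\theta)\mu(g),\qquad \|g\|=\max\big\{\psi(\nu(g)),\ \theta\,\psi(M(g))\big\}.$$

We claim that $\|g-g'\|$ is a metric. Symmetry and positivity are clear. Suppose that $M(g)\ge M(g')$. Then
$$M(g+g')\le M(g),\qquad \mu(g+g')\le\max\{\mu(g),M(g')\}.$$
The first inequality bounds the second term of $\|g+g'\|$ by $\|g\|$. For the first term, either $\nu(g+g')\le\nu(g)$, or $\nu(g+g')\le\theta M(g)+(1-\theta)M(g')$. In the latter case, convexity and $1-\theta\le\theta$ give
$$\psi(\nu(g+g'))\le\theta\psi(M(g))+(1-\theta)\psi(M(g'))\le\|g\|+\|g'\|.$$
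This proves the claim.

For $0\le x'\le x\le h$ and $b\in\mathbb F_q$, consider the subspaces
$$V(x)=\{g:M(g)\le x\},\qquad U_b(x,x')=\{g\in V(x):|g_1+bg_2|\le x'\}.$$
Each shear $(g_1,g_2)\mapsto(g_1+ag_2,g_2)$ preserves $M$ and $\mu$, and the shears permute the $U_b$ transitively. Counting with $b=0$ gives
$$\ln\#V(x)=sx+O(\ln q),\qquad \ln\#U_b(x,x')=s\,\frac{x+x'}2+O(\ln q).\tag{3}$$
The subspace $U_b(x,x')$ contains $(-bu,u)$ whenever $|u|\le x$. Therefore
$$U_b(x,x')+U_{b'}(x,x')=V(x)\qquad\text{for }b\ne b'.\tag{4}$$

Divide $G$ into $O(q^2)$ *classes* according to the value $(x,x')$ of $(M,\mu)$. A class lies in $\bigcup_bU_b(x,x')$, so by (3) its size is at most
$$q^{O(1)}\exp\Big\{s\big[\nu-(\theta-\tfrac12)(x-x')\big]\Big\}.\tag{5}$$
Let $\mathcal B(r)=\{g:\|g\|\le r\}$. Since $\psi(\nu(g))\le\|g\|\le\psi(M(g))$, we have, uniformly in $r$,
$$V(\varphi(r))\subseteq\mathcal B(r),\qquad \ln\#\mathcal B(r)=s\varphi(r)+O(\ln q).\tag{6}$$

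**Step 3: The hubs and the metric.** For each $i$ with $\lambda_i=1$, let $x_i=\varphi(2\rho_i/\theta)$, and define $x_i'$ by
$$\theta x_i+(1-\theta)x_i'=\varphi(2\rho_i).$$
When $\theta=1$, take $x_i'=x_i$. Concavity and monotonicity of $\varphi$ give $0\le x_i'\le x_i$. Put $U_{ib}=U_b(x_i,x_i')$. By the definition of $\|\cdot\|$ and by (3),
$$U_{ib}\subseteq\mathcal B(2\rho_i),\qquad \ln\#U_{ib}=s\varphi(2\rho_i)+o(s).\tag{7}$$

A *hub* of type $i$ and direction $b$ is a triple $(i,b,Q)$, where $Q$ is a coset of $U_{ib}$. Let $S$ consist of all names and all hubs. Let $\alpha$ be proportional to the weight that equals 1 on each name and $\exp\{s\varphi(\rho_i)+\sqrt q\}$ on each hub of type $i$.

Because $\varphi(\rho_i)<\varphi(2\rho_i)$, (7) shows that $\alpha(G)\to1$. Also $\ln\#S=O(s)$, so $H=sh+o(s)$.

Write $\delta$ for the least $\|\cdot\|$-distance between two subsets of $G$.

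*The metric for part (i).* Give a name $g$ the set $Q_g=\{g\}$ and the radius $r_g=0$. Give a hub $w=(i,b,Q)$ the set $Q_w=Q$ and the radius $r_w=\rho_i$. For $v\ne w$, put
$$d(v,w)=s\,[\,r_v+r_w+\delta(Q_v,Q_w)\,].$$
The triangle inequality holds because $Q_w$ has diameter at most $2r_w$, by (7).

*The metric for part (ii).* Now $\|\cdot\|=\psi(M(\cdot))$ is an ultrametric, its balls are subspaces, and $U_{ib}=\mathcal B(2\rho_i)$. Form a tree whose vertices at height $a=0,1,\dots,\lceil sr_*\rceil$ are the cosets of $\mathcal B(2a/s)$. Join each vertex by a unit edge to the vertex one level higher that contains it. The names are the vertices at height 0. Attach the hub $(i,b,Q)$ by a unit edge to the vertex at height $\lceil s\rho_i\rceil$ that contains $Q$. Let $d$ be the path metric.

Both metrics have diameter $O(s)$ and are invariant under translation by $G$. For names $y,g$ and a hub $w=(i,b,Q)$, both satisfy
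$$d(y,g)=s\|y-g\|+O(1),\qquad d(y,w)=s(\rho_i+u)+O(1),\qquad Q\subseteq y+\mathcal B(2\rho_i+u).\tag{8}$$
Here $u=\delta(\{y\},Q)$ in part (i), and $u=(\delta(\{y\},Q)-2\rho_i)_+$ in part (ii). In both cases $u$ takes $O(q^2)$ values in $[0,r_*]$, and $u=0$ when $y\in Q$.

**Step 4: Where distortions land.** Fix $c>0$ and a name $y$. Let $\Sigma_0(c)$ be the sum over names $w$ of $e^{-cd(y,w)}$. Let $\Sigma_i(c)$ be the corresponding weighted sum over hubs of type $i$. These sums do not depend on $y$.

By (5) and (8), the names $g$ with $g-y$ in a given class contribute at most
$$q^{O(1)}\exp\Big\{s\big[\nu-c\psi(\nu)-(\theta-\tfrac12)(x-x')\big]\Big\},\tag{9}$$
and $\nu-c\psi(\nu)\le\Psi(c)$. The ball of radius $\Delta(c)$ gives a matching lower bound by (6). Hence
$$\ln\Sigma_0(c)=s\Psi(c)+O(\ln q).\tag{10}$$

Hubs with the same type, direction and value of $u$ have disjoint cosets, all inside $y+\mathcal B(2\rho_i+u)$. By (6) and (7), it follows that $\ln\Sigma_i(c)\le s\Psi_i(c)+o(s)$, where
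$$\Psi_i(c)=\max_{0\le u\le r_*}\big[\varphi(\rho_i)+\varphi(2\rho_i+u)-\varphi(2\rho_i)-c(\rho_i+u)\big].$$
Concavity gives
$$\varphi(2\rho_i+u)-\varphi(2\rho_i)\le\varphi(\rho_i+u)-\varphi(\rho_i).$$
This is strict for $u>0$, since $\varphi'(2\rho_i)<\varphi'(\rho_i)$. Thus $\Psi_i(c)\le\Psi(c)$, and equality requires $u=0$ and $\rho_i=\Delta(c)$. In particular,
$$\Psi_i(c_j)<\Psi(c_j)\qquad\text{for }j\ne i.\tag{11}$$
On the other hand, a single hub whose coset contains $y$ gives
$$\ln\Sigma_i(c_i)\ge s\Psi(c_i)+\sqrt q-O(1).\tag{12}$$

By (10)–(12), at steepness $c_j$ the following holds with probability tending to 1:

* if $\lambda_j=0$, then $W_1$ is a name;
* if $\lambda_j=1$, then $W_1$ is a hub of type $j$.

Moreover, the convex functions $s^{-1}\ln(\Sigma_0+\sum_i\Sigma_i)$ converge on $(0,\infty)$ to the differentiable function $\Psi$, so their derivatives converge too. These derivatives equal $-E[d(Y,W_1)\mid Y=y]/s$. Since $\alpha(G)\to1$ and the diameter is $O(s)$, we get $D(c)/s\to\Delta(c)$.

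We also have $\int D/s=H/s\to\int\Delta$, so the convergence holds in $L^1$ by Scheffé's lemma. Hence $R(aD(c_j))/s\to R_\Delta(a\rho_j)$ for $a=1,2,4$. Theorem 1 therefore gives one side of each required limit. Steps 5 and 6 give the other.

**Step 5: The case $\lambda_j=0$.** Fix a small $\epsilon>0$, and compare (9) with (10) at $c=c_j$. Classes with $|\nu-\varphi(\rho_j)|>\epsilon$ have total probability $e^{-\Omega(s)}$, because the maximizer in Step 1 is unique. Classes with $x-x'>\epsilon$ have total probability at most $q^{O(1)}e^{-\epsilon s/\sqrt q}$, which tends to 0.

So, with probability tending to 1, the values $Y,W_1,W_2$ are names in the same coset of $V(\varphi(\rho_j)+2\epsilon)$. Let $\pi$ send each name to its coset and each hub to a dummy symbol. By Fano's inequality and (3),
$$I_{c_j}\ge J_{c_j}\ge I\big(\pi(W_1);\pi(W_2)\big)\ge H(\pi(Y))-o(s)=s\,[R_\Delta(\rho_j)-2\epsilon]-o(s).$$
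Now let $\epsilon\to0$.

**Step 6: The case $\lambda_j=1$.** Let $\Xi$ record, for each of $Y,W_1,W_2$, whether it is a name, and otherwise its type and direction. Then $H(\Xi)=O(\ln q)$, so conditioning on $\Xi$ changes each mutual information by $o(s)$. Since $\ln\#S=O(s)$, values of $\Xi$ with total probability $o(1)$ contribute $o(s)$.

We may therefore condition on $Y$ being a name and on $W_1,W_2$ being hubs of type $j$ with given directions $b,b'$. By translation invariance, $Y$ is still uniform on $G$. The variables $W_1,W_2$ are still independent given $Y$.

Translations by $U_{jb}$ fix every hub of type $j$ and direction $b$. So the law of $W_1$ given $Y$ depends only on the coset $Y+U_{jb}$. Likewise, that of $W_2$ depends only on $Y+U_{jb'}$. By data processing and (7),
$$I_{c_j}\le\ln\frac{\#G}{\#U_{jb}}+o(s)=sR_\Delta(2\rho_j)+o(s).$$

In part (i), the shears are isometries of $S$ that preserve $\alpha$. Given that $Y$ is a name and both hubs have type $j$, the two directions are thus independent and uniform on $\mathbb F_q$. So we may assume that $b\ne b'$. For uniform $Y$, a dimension count and (4) give
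$$I\big(Y+U_{jb};\,Y+U_{jb'}\big)=\ln\frac{\#G}{\#(U_{jb}+U_{jb'})}=\ln\frac{\#G}{\#V(x_j)} .$$
Since $x_j\to\varphi(4\rho_j)$, data processing yields $J_{c_j}\le sR_\Delta(4\rho_j)+o(s)$.

**Step 7: Intermediate values and binary strings.** Give a product of vocabularies the product distribution and the sum of the metrics. The kernel $F_c$ then factorizes, so $H$, $D$, $I_c$ and $J_c$ add.

For general $\lambda_i$, take the product of $n$ vocabularies constructed above, where the $a$th uses the values $\mathbf 1\{\lambda_i\ge a/n\}$. With scale $ns$, this gives the required limits with $\lfloor n\lambda_i\rfloor/n$ in place of $\lambda_i$. Now pass to a diagonal sequence as $n\to\infty$. It is enough to control $D$ at rational $c$, since $D$ is monotone and $\Delta$ is continuous. This proves part (i).

For part (ii), a tree with unit edges embeds isometrically in a Hamming cube: send each vertex to the indicator of the edges on its path to the root. Products of trees embed by concatenation. Finally, Theorem 1.7 of [2] states that, for every $\ell$, there is a map $\{0,1\}^\ell\to\{0,1\}^{8\ell}$ under which Hamming distances become equal to Levenshtein distances. Applying this map changes none of $H$, $D$, $I_c$ or $J_c$, and proves part (ii). $\square$
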